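# A short proof of ℓ₂ consistency for Lassoed discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Jia proved that ℓ₁ penalized least squares on class labels consistently estimates the discriminant direction of two high-dimensional normal populations. The difficulty is that the labels do not follow a linear model. We give a short proof by comparison with Gaussian labels, which do follow one. The comparison needs only a Gaussian integral and Jensen's inequality. It gives explicit constants that do not depend on the separation or the balance of the classes. We also give a short derivation of their two results on the misclassification rate, with faster rates.

**Keywords and phrases:** Linear discriminant analysis, Lasso, Gaussian comparison.

## 1. Introduction

Fisher [6] observed that the direction used in linear discriminant analysis (LDA) can be found by regressing class labels on features. For problems with more features than observations, Mai, Zou and Yuan [12] carried out this regression with the Lasso [13], and proved selection consistency under an irrepresentable condition. Li and Jia [11, Theorem 2.4] proved ℓ₂ consistency under a restricted eigenvalue condition. Adapting arguments of Cai and Liu [4], they then showed that the classifier approaches the Bayes error.

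The hard part of their theorem is to bound the *score*, the vector of inner products between the features and the residuals. The residuals depend on the features, so the usual regression argument does not apply. In [11] the score is split into seven pieces, which are controlled by Gaussian and sub-exponential concentration and a lemma on products of correlated normal variables.

Gaynanova [8] gave a shorter analysis that also covers several classes. It splits the score in two and uses a tail inequality for quadratic forms [10], concentration of sub-Gaussian covariance matrices, and matrix identities. Bing, Li and Wegkamp [3] treat a related multi-class Lasso. The penalty levels in [8, Theorem 3] and [3, Theorem 6] grow with the largest coordinate of the centered class means. The assumptions of [11] allow this coordinate to diverge, so those statements do not cover the whole of Li and Jia's theorem.

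This paper makes two contributions.

1. We prove the full consistency theorem without splitting the score and without quoting a concentration inequality. The log moment generating function of a score coordinate is affine in the squared labels. By Jensen's inequality the labels can therefore be replaced by Gaussian ones, and then the residual is independent of the features.
2. We deduce both misclassification theorems of [11] from one tangent line inequality for $\log\Phi$.

The ingredients are classical. The transfer of normal regression theory to discriminant analysis goes back to Fisher [6, 7]; see [1]. Our Gaussian integral is a case of the noncentral Wishart Laplace transform, and Gaussian comparison of exponential moments is a familiar device for quadratic forms, used for example in [10]. The deterministic Lasso argument is that of Bickel, Ritov and Tsybakov [2], as in [11]. What appears to be new is the comparison applied to the labels, combined with the variance bound (4.1).

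Section 2 sets up the problem and states the results, and Section 3 concludes. The appendix (Section 4) contains the proofs.

## 2. Lassoed LDA and its asymptotic properties

We observe independent vectors $z_1,\dots,z_n\in\mathbb R^p$. The first $n_1\ge1$ have law $\mathrm N(\mu^{(1)},\Sigma)$ and label $y_i=1$. The other $n_2\ge1$ have law $\mathrm N(\mu^{(2)},\Sigma)$ and label $y_i=-1$. The class sizes are nonrandom and $\Sigma$ is positive definite. Write

$$
\mu=\tfrac12(\mu^{(1)}+\mu^{(2)}),\qquad \delta=\mu^{(1)}-\mu^{(2)},\qquad \Delta^2=\delta^{\mathrm T}\Sigma^{-1}\delta,
$$

$$
s^2=\frac{4n_1n_2}{n^2}\le1,\qquad \sigma^2=\max_j\Sigma_{jj}\le\lambda_{\max}(\Sigma).
$$

Limits are taken as $n,p\to\infty$.

### 2.1. Review of the estimator

With equal priors, the Bayes rule assigns a point $z$ to the first class when $(z-\mu)^{\mathrm T}\beta^*>0$, where $\beta^*=\Sigma^{-1}\delta$. Let $S$ be the support of $\beta^*$ and let $q=|S|$.

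Let $Z$ be the matrix with rows $z_i^{\mathrm T}$, and let $H=I_n-\mathbf 1\mathbf 1^{\mathrm T}/n$. The centered design and labels are $X=HZ$ and $Y=Hy$, and $\|Y\|_2^2=ns^2$. The Lassoed LDA estimator is any

$$
\hat\beta\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+\lambda\|\beta\|_1. \tag{2.1}
$$

The resulting classifier uses the sign of $(z-\hat\mu)^{\mathrm T}\hat\beta$, where $\hat\mu$ is the midpoint of the two sample means.

### 2.2. ℓ₂ consistency

As in [11], the target of estimation is

$$
\tilde\beta=\Big(\Sigma+\frac{s^2}4\delta\delta^{\mathrm T}\Big)^{-1}\frac{s^2}2\delta=\frac{2s^2}{4+s^2\Delta^2}\,\beta^*. \tag{2.2}
$$

The second equality holds because the matrix in parentheses maps $\beta^*$ to $(1+s^2\Delta^2/4)\delta$. Thus $\tilde\beta$ has the direction and support of $\beta^*$.

Li and Jia work under the following conditions.

- **(C1)** $q=o(\sqrt{n/\log p})$ and $\log p=o(n)$.
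- **(C2)** $1/s$, $1/\Delta$ and $\lambda_{\max}(\Sigma)$ are bounded.
- **(C3)** For a constant $\gamma>0$, we have $\|X\nu\|_2^2/n\ge\gamma\|\nu\|_2^2$ whenever $\|\nu_{S^c}\|_1\le3\|\nu_S\|_1$.

Since $X$ is random, (C3) is an event. A statement made "under (C3), with probability at least $1-\alpha$" means that, outside an event of probability at most $\alpha$, (C3) implies the conclusion. This is also how the condition is used in [11].

**Theorem 2.1.** *Let $p\ge2$, $\log p\le n/2$ and $\lambda=C_\lambda\sqrt{\log p/n}$, where $C_\lambda\ge6\sigma$. Under (C3), with probability at least $1-6/p$, every solution of (2.1) satisfies*

$$
\|\hat\beta-\tilde\beta\|_2\le\frac{3C_\lambda}{\gamma}\sqrt{\frac{q\log p}{n}},\qquad
\|\hat\beta-\tilde\beta\|_1\le\frac{12C_\lambda}{\gamma}\,q\sqrt{\frac{\log p}{n}}.
$$

*In particular, under (C1)–(C3), $C_\lambda$ can be taken constant and both bounds tend to zero.*

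This contains Theorem 2.4 of [11]. The only part of (C2) that it needs is a bound on the diagonal of $\Sigma$. It follows from a standard deterministic lemma and a bound on the score

$$
T=X^{\mathrm T}(Y-X\tilde\beta).
$$

**Lemma 2.2.** *If $\lambda>0$, $\|T\|_\infty\le n\lambda/2$ and (C3) holds, then $\|\hat\beta-\tilde\beta\|_2\le3\lambda\sqrt q/\gamma$ and $\|\hat\beta-\tilde\beta\|_1\le12\lambda q/\gamma$.*

**Theorem 2.3.** *For every $j$ and every real $t$ with $t^2\sigma^2\le1/2$,*

$$
\log \mathrm E\,e^{tT_j}\le nt^2\sigma^2+1.
$$

### 2.3. Asymptotic optimality

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and write $\|b\|_\Sigma=(b^{\mathrm T}\Sigma b)^{1/2}$. The Bayes error is $R=\Phi(-\Delta/2)$. Given the training data, and for $\hat\beta\ne0$, the error of the fitted classifier is

$$
R_n=\frac12\Phi\Big(\frac{(\hat\mu-\mu^{(1)})^{\mathrm T}\hat\beta}{\|\hat\beta\|_\Sigma}\Big)+\frac12\Phi\Big(\frac{(\mu^{(2)}-\hat\mu)^{\mathrm T}\hat\beta}{\|\hat\beta\|_\Sigma}\Big).
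$$

Put $r_n=\sqrt{q\log p/n}$. Below, $C$ denotes a constant that may change from line to line and depends only on $C_\lambda$, $\gamma$ and the bounds in (C2).

**Theorem 2.4.** *Assume (C1)–(C3) and $\Delta r_n\to0$. Choose $\lambda$ as in Theorem 2.1 with $C_\lambda$ constant. For all large $n$, with probability at least $1-10/p$,*

$$
0\le\log\frac{R_n}{R}\le C\Delta^4r_n^2\qquad\text{and}\qquad 0\le R_n-R\le Cr_n^2.
$$

The second bound gives $R_n-R\to0$, which is Theorem 2.8 of [11]. Their Theorem 2.7 states that $R_n/R-1=O(\Delta^3r_n)$ when $\Delta^3r_n\to0$. It follows from the first bound, because $\Delta^4r_n^2=(\Delta r_n)(\Delta^3r_n)=o(\Delta^3r_n)$. Their additional lower bound on $\lambda_{\min}(\Sigma)$ is not needed.

Excess risk bounds that are quadratic in the estimation error are known for related classifiers. Cai and Zhang [5] obtained the rate $q\log p/n$ for a constrained ℓ₁ estimator, and [3] gives bounds of this kind for regression-based rules.

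## 3. Conclusions

Up to a factor $e$, the moment generating function of each score coordinate in Lassoed LDA is bounded by its counterpart in a Gaussian linear model. Consistency then follows as it does for the ordinary Lasso, with a penalty level that depends on the populations only through the largest within-class variance. The comparison relies on normality within classes, which is the setting of [11]. We make no claim for general sub-Gaussian features.

## 4. Appendix

Sections 4.1–4.3 contain the complete proof of the consistency theorem. Section 4.4 treats the misclassification rate.

### 4.1. Proof of Theorem 2.1

*Proof.* Apply Theorem 2.3 with $t=\pm\sigma^{-1}\sqrt{\log p/n}$. Markov's inequality and a union bound give

$$
P\big(\|T\|_\infty>3\sigma\sqrt{n\log p}\big)\le2p\,e^{-3\log p+\log p+1}\le 6/p.
$$

Since $3\sigma\sqrt{n\log p}\le n\lambda/2$, Lemma 2.2 gives the result. ∎

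### 4.2. Proof of Lemma 2.2

*Proof.* Let $\nu=\hat\beta-\tilde\beta$. Compare the objective in (2.1) at $\hat\beta$ and at $\tilde\beta$. As $\tilde\beta_{S^c}=0$,

$$
\frac{\|X\nu\|_2^2}{n}\le\frac2nT^{\mathrm T}\nu+2\lambda\big(\|\nu_S\|_1-\|\nu_{S^c}\|_1\big)\le\lambda\big(3\|\nu_S\|_1-\|\nu_{S^c}\|_1\big).
$$

Hence $\|\nu_{S^c}\|_1\le3\|\nu_S\|_1$, and (C3) yields $\gamma\|\nu\|_2^2\le3\lambda\sqrt q\,\|\nu\|_2$. Finally, $\|\nu\|_1\le4\|\nu_S\|_1\le4\sqrt q\,\|\nu\|_2$. ∎

### 4.3. Proof of Theorem 2.3

*Proof.* For a label $a\in\mathbb R$ and a noise vector $u\in\mathbb R^p$, the product of the $j$th feature and the residual is the quadratic form

$$
Q(a,u)=(a\delta/2+u)_j\,\big(a-(a\delta/2+u)^{\mathrm T}\tilde\beta\big).
$$

**Step one: a Gaussian label.** Take independent $\eta\sim\mathrm N(0,s^2)$ and $u\sim\mathrm N(0,\Sigma)$, and set $x=\eta\delta/2+u$. Definition (2.2) says that $\tilde\beta=\mathrm{Cov}(x)^{-1}\mathrm{Cov}(x,\eta)$. So $x^{\mathrm T}\tilde\beta$ is the best linear predictor of $\eta$, and by joint normality $\varepsilon=\eta-x^{\mathrm T}\tilde\beta$ is independent of $x$.

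Prediction from $x$ is at least as good as prediction from $x_j$ alone, so $\mathrm{Var}(\varepsilon)\le s^2-\mathrm{Cov}(x_j,\eta)^2/\mathrm{Var}(x_j)$. That is,

$$
\mathrm{Var}(x_j)\mathrm{Var}(\varepsilon)\le s^2\Big(\Sigma_{jj}+\frac{s^2\delta_j^2}4\Big)-\frac{s^4\delta_j^2}4=s^2\Sigma_{jj}\le\sigma^2. \tag{4.1}
$$

Now $Q(\eta,u)=x_j\varepsilon$ is a product of independent centered normal variables. Since $t^2\sigma^2\le1/2$,

$$
\mathrm E\,e^{tQ(\eta,u)}=\big(1-t^2\,\mathrm{Var}(x_j)\mathrm{Var}(\varepsilon)\big)^{-1/2}\le e^{t^2\sigma^2}. \tag{4.2}
$$

**Step two: a fixed label.** There are real numbers $A$ and $B$, not depending on $a$, such that

$$
\mathrm E\,e^{tQ(a,u)}=e^{A+Ba^2}\qquad\text{for all }a\in\mathbb R. \tag{4.3}
$$

Indeed, including the density of $u$, the integrand is a constant times $\exp(ca^2+a\,b^{\mathrm T}u-u^{\mathrm T}Mu)$ with $M$ symmetric. By (4.2) the integral is finite for some $a$, so $M$ is positive definite. Completing the square gives (4.3).

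Jensen's inequality, applied first in $\eta$ and then in $u$ at $a=0$, gives

$$
A+Bs^2\le\log\mathrm E\,e^{A+B\eta^2}=\log\mathrm E\,e^{tQ(\eta,u)}\le t^2\sigma^2,
$$

$$
-A\le-t\,\mathrm E\,Q(0,u)=t\,\mathrm E\big[u_j\,u^{\mathrm T}\tilde\beta\big]\le|t|\sigma\le1.
$$

The second line uses Cauchy–Schwarz and $\mathrm{Var}(u^{\mathrm T}\tilde\beta)\le\mathrm{Var}(x^{\mathrm T}\tilde\beta)\le\mathrm{Var}(\eta)\le1$.

**Step three: the sample.** Write $H=O^{\mathrm T}O$, where the $n-1$ rows of $O$ form an orthonormal basis of $\mathbf 1^\perp$ (Helmert's transformation). The entries $a_i$ of $Oy$ are nonrandom and satisfy $\sum_i a_i^2=ns^2$. The rows of $OZ$ are $a_i\delta/2+u^{(i)}$, with $u^{(i)}$ independent $\mathrm N(0,\Sigma)$. Since $T=(OZ)^{\mathrm T}(Oy-OZ\tilde\beta)$, we have $T_j=\sum_{i=1}^{n-1}Q(a_i,u^{(i)})$. By step two,

$$
\log\mathrm E\,e^{tT_j}=\sum_{i=1}^{n-1}(A+Ba_i^2)=n(A+Bs^2)-A\le nt^2\sigma^2+1.\qquad∎
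$$

### 4.4. Proof of Theorem 2.4

*Proof.* Let $w^*=\tilde\beta/\|\tilde\beta\|_\Sigma=\beta^*/\Delta$ and $\zeta=\hat\mu-\mu\sim\mathrm N(0,\Sigma/(ns^2))$. With probability at least $1-2(p+1)/p^2\ge1-4/p$, each of $\zeta_1,\dots,\zeta_p$ and $\zeta^{\mathrm T}w^*$ lies within $2\sqrt{\log p}$ standard deviations of zero. Each is then at most $C\sqrt{\log p/n}$ in absolute value. We work on the intersection of this event with that of Theorem 2.1.

By (2.2) and (C2), $1/\|\tilde\beta\|_\Sigma=\Delta/2+2/(s^2\Delta)\le C\Delta$. Hence $\nu=\hat\beta-\tilde\beta$ satisfies $\|\nu\|_\Sigma/\|\tilde\beta\|_\Sigma\le C\Delta r_n$, and $\|\hat\beta\|_\Sigma\ge\|\tilde\beta\|_\Sigma/2$ for large $n$.

Set $w=\hat\beta/\|\hat\beta\|_\Sigma$, $d=\|w-w^*\|_\Sigma$ and $m=\zeta^{\mathrm T}w$. Using $q\ge1$ and $\Delta r_n\to0$, we get

$$
d\le\frac{2\|\nu\|_\Sigma}{\|\tilde\beta\|_\Sigma}\le C\Delta r_n,\qquad
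|m|\le2|\zeta^{\mathrm T}w^*|+\frac{2\|\zeta\|_\infty\|\nu\|_1}{\|\tilde\beta\|_\Sigma}\le C(r_n+\Delta r_n^2)\le Cr_n.
$$

Since $\delta^{\mathrm T}w=\Delta\,w^{\mathrm T}\Sigma w^*=\Delta(1-d^2/2)$,

$$
R_n=\frac12\Phi\Big(-\frac\Delta2+\frac{\Delta d^2}4+m\Big)+\frac12\Phi\Big(-\frac\Delta2+\frac{\Delta d^2}4-m\Big).
$$

The function $\log\Phi$ is concave, so $\Phi(-\Delta/2+h)\le Re^{Lh}$ for every real $h$, where $L=\varphi(\Delta/2)/\Phi(-\Delta/2)$. Gordon's inequality [9] states that $\varphi(v)/\Phi(-v)\le v+1/v$ for $v>0$, so $L\le C\Delta$. Using the optimality of the Bayes rule for the lower bound, we obtain

$$
1\le\frac{R_n}R\le e^{L\Delta d^2/4}\cosh(Lm)\le\exp\Big(\frac{L\Delta d^2}4+\frac{L^2m^2}2\Big)\le e^{C\Delta^4r_n^2}.
$$

This is the first claim. For the second, the exponent $\kappa=C\Delta^4r_n^2$ is at most $\Delta^2/16$ for large $n$, and $R\le e^{-\Delta^2/8}$. Therefore

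$$
R_n-R\le R\,\kappa e^{\kappa}\le C\Delta^4e^{-\Delta^2/16}\,r_n^2\le Cr_n^2.\qquad∎
$$
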